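\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\avg}{avg}
\newcommand{\off}{\mathrm{off}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\halt}{\mathrm{halt}}
\newcommand{\lp}{\mathrm{loop}}
\newcommand{\eps}{\varepsilon}

\title{No Computable Convergence Rate for\\ Single-Loop Gromov-Wasserstein in Graph Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the convergence theory of the Bregman Alternating Projected Gradient (BAPG) method for the Gromov-Wasserstein (GW) problem can be made quantitative. For every rational step size and every two-counter machine, we construct two unweighted graphs on which BAPG, started at the product coupling, simulates the machine. The iterates always converge to a feasible critical point, and which one they reach depends on whether the machine halts. As a result, no computable function of the graph size bounds the number of iterations needed to come within a constant distance of the limit. This remains true for runs that converge R-linearly and whose gradient steps are arbitrarily small. The computation is driven by the marginal errors that BAPG tolerates in order to avoid an inner loop.
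\end{abstract}

\section{Introduction}

The Gromov-Wasserstein (GW) distance \citep{memoli} compares two structured objects through a coupling of their points. It has become a standard model for shape matching and graph alignment \citep{solomon,xu}. Most GW solvers enforce both marginal constraints at each iteration and therefore need an inner loop. \citet{li22} removed this loop with the Bregman Alternating Projected Gradient (\textbf{BAPG}) method, which follows each multiplicative gradient step by a single row or column normalization. The method is fast and accurate in their experiments, at the price of slightly infeasible iterates.

Although BAPG works well in practice, its convergence guarantees are qualitative. Using the error bound of \citet{luo}, \citet{li22} show that its fixed points lie within $O(1/\rho)$ of the critical set, where $\rho$ is the step size parameter. They also prove subsequential convergence when the Bregman divergence is symmetric along the iterates, and \citet{li23} relax this assumption to bounded accumulated asymmetry. Neither work bounds the number of iterations. More recently, \citet{zhang} obtained a logarithmic rate for a weighted residual, but for a variant in which $\rho$ increases.

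On the negative side, \citet{chen} show that Bregman methods can stagnate for any prescribed number of steps, in examples chosen to fit that number. \citet{anag} prove exponential lower bounds for multiplicative weights in potential games, and doubly exponential ones for fictitious play. \citet{houry} report an oscillating run of the entropic GW solver. These results leave room for an explicit bound, however large, on the convergence time of BAPG whenever it converges.

We show that no such bound exists. \emph{BAPG on unweighted graphs can simulate an arbitrary program, and its limit reveals whether the program halts.} The theorem applies to the graph alignment setup of \citet{li22}, namely adjacency matrices, uniform marginals and $\rho=0.1$, with the product coupling as the starting point. It does not rely on large steps or on a failure to converge.

The closest result we know is that of \citet{andrade}, who prove that continuous-time replicator dynamics in matrix games are Turing complete. They can choose a nonsymmetric payoff matrix and the initial point, and they follow the exact flow. Here the iteration is discrete, its starting point is fixed, and it only sees the gradient of a symmetric quadratic function. Our main observation is that the marginal errors of BAPG generate a force that is \emph{not} a gradient. Near a degenerate critical point, its leading term can be any rational homogeneous quadratic vector field, up to a positive factor. We run the program while the iterates shrink toward that point, so that the discretization errors decay fast enough never to corrupt it.

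Several classical ideas enter the proof. The two-phase simulation of a machine by a differential equation is due to \citet{branicky}; see also \citet{graca}. The reduction of polynomial systems to quadratic ones goes back at least to \citet{kerner}. Our local analysis is a hands-on center manifold reduction \citep{carr}, and we remove the weights by means of equitable partitions \citep{godsil}.

\section{Main Results}

In this section, we recall the GW problem and BAPG, state the lower bound, and explain its mechanism.

\subsection{Problem Setup}

For symmetric matrices $D_X,D_Y\in\mathbb R^{N\times N}$, the GW problem with uniform marginals is
\begin{equation}\label{eq:gw}
\min_{\pi}\ -\mathrm{Tr}(D_X\pi D_Y\pi^T)\quad\text{s.t.}\quad \pi\one=\pi^T\one=\one/N,\quad \pi\ge0 .
\end{equation}
A feasible $\pi$ is \emph{critical} if there are potentials $\phi,\phi'$ with $(D_X\pi D_Y)_{vw}\le\phi_v+\phi'_w$ for all $v,w$, with equality on the support of $\pi$. We consider BAPG with the entropy kernel, in exact arithmetic, and we number its half-steps. Thus $\pi^0=\one\one^T/N^2$ and
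\begin{equation}\label{eq:bapg}
\boxed{\ \pi^{l+1}=\mathcal S_l\big(\pi^l\odot\exp(D_X\pi^lD_Y/\rho)\big),\ }
\end{equation}
where $\mathcal S_l$ rescales the rows (for even $l$) or the columns (for odd $l$) to have sum $1/N$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the entrywise maximum and $\ell_1$ norms. Scalar functions act on vectors entrywise.

A \emph{two-counter machine} has finitely many states and two nonnegative integer counters, both initially zero. In one step it reads its state and which counters are zero. It then changes state and adds $-1$, $0$ or $1$ to each counter, never decreasing an empty one. It is undecidable whether a given machine reaches its halting state \citep{minsky}. We assume that the halting state is not the initial state, and that a halted machine keeps taking steps that change nothing.

\subsection{BAPG Simulates Every Machine}

\begin{theorem}[Universality of BAPG]\label{thm:main}
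Fix rational numbers $\rho,\vartheta>0$. There is an algorithm that maps each two-counter machine to the adjacency matrices $D_X,D_Y$ of two simple graphs of equal order, and to two rational critical points $\pi_\halt,\pi_\lp$ of \eqref{eq:gw}, such that the iterates \eqref{eq:bapg} satisfy the following.
\begin{enumerate}
\item[(a)] For all $l$, every entry of $D_X\pi^lD_Y/\rho$ lies in $[0,\vartheta]$.
\item[(b)] If the machine halts, then $\pi^l\to\pi_\halt$ R-linearly.
\item[(c)] Otherwise, $\pi^l\to\pi_\lp$, and $\|\pi^l-\pi_\halt\|_1\ge1/2$ for all $l$.
\end{enumerate}
If $D_X,D_Y$ may instead be positive rational symmetric matrices, one can also arrange that $\pi_\halt$ is a scaled permutation matrix and the unique global minimizer of \eqref{eq:gw}.
\end{theorem}

\begin{corollary}[No Computable Rate]\label{cor}
Fix a rational $\rho>0$.
\begin{enumerate}
\item[(i)] For every computable $T:\mathbb N\to\mathbb N$, there are two graphs of some order $N$ on which BAPG converges R-linearly to a critical point $\pi^\infty$ of \eqref{eq:gw}, yet $\|\pi^l-\pi^\infty\|_1>1/4$ for all $l\le T(N)$.
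\item[(ii)] No algorithm, given two graphs on which BAPG is promised to converge, always finds the limit to within $1/5$ in $\|\cdot\|_1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that (i) fails for $T$. On the instances of Theorem~\ref{thm:main}, $\min_{l\le T(N)}\|\pi^l-\pi_\halt\|_1$ is then at most $1/4$ if the machine halts, and at least $1/2$ otherwise. This number can be computed to any accuracy, which would decide halting. An algorithm as in (ii) would also decide halting, because $\|\pi_\lp-\pi_\halt\|_1\ge1/2$.
\end{proof}

\begin{remark}
The Luo-Tseng error bound for \eqref{eq:gw} is a semialgebraic statement, so valid constants in it can be computed from the graphs. Hence (i) also rules out bounds that depend computably on these constants. By (ii), no computable stopping rule can terminate on all convergent runs and certify that the current iterate is near its limit.
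\end{remark}

\paragraph{Theoretical Insights}
Our instances force the coupling onto $2\times2$ diagonal blocks. A feasible block is described by one number $z\in[-1,1]$, which interpolates between the two matchings. Suppose that the gradient favors one column of the block by an amount proportional to another variable $z'$. An exact projection would erase this preference. BAPG instead turns it into a column error proportional to $z'$, and the next normalization turns that into a row error proportional to $-zz'$. Through the gradient, the row error pushes a third variable, while $z$ feels no reaction. These one-way interactions are our building blocks.

\section{Theoretical Results}

We first reduce BAPG to a recursion on blocks. We then build a quadratic vector field that runs the machine and show that the recursion follows this field. Parameters will be chosen sufficiently small or large in a stated order. Every threshold comes from Taylor's formula, Gronwall's inequality, a geometric series, or a strict inequality over a finite time horizon. All thresholds can therefore be computed from the machine, $\rho$ and $\vartheta$.

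\subsection{Reduction of BAPG to a Block Recursion}

\begin{definition}[Network]
A \emph{network} consists of a finite set of \emph{blocks} and a rational quadratic function $F(z)=\zeta^Tz+\frac12z^TSz$, with $S$ symmetric and one variable per block. Some blocks are \emph{gates}. A gate $i$ has a sign $\sigma_i=\pm1$ and two distinct \emph{sources} $p(i),q(i)$, which are blocks but not gates. We define matrices $N_l$ by $(N_lz)_i=0$ if $i$ is not a gate, and otherwise by
\[
(N_lz)_i=\sigma_iz_{p(i)}\quad(l\text{ odd}),\qquad (N_lz)_i=z_{q(i)}\quad(l\text{ even}).
\]
\end{definition}

To realize a network, take two vertices $(i,\pm1)$ for each block $i$, and three further vertices called \emph{anchors}. Let $n$ be the number of vertices. A \emph{cell} is a block or a single anchor. Fix $\lambda\in\{n,\dots,2n\}^n$ that is constant on each cell and takes different values on different cells. Let $g_i$ equal $s$ at $(i,s)$ and zero elsewhere.

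Put $(P_{ij},Q_{ij})=(0,1)$ if $S_{ij}=0$ and one of $i,j$ is the $q$-source of the other. Otherwise put $(P_{ij},Q_{ij})=(1,S_{ij}/2)$. Then $2P_{ij}Q_{ij}=S_{ij}$, and $P_{j,p(j)}$ and $Q_{j,q(j)}$ are nonzero for each gate $j$. For each block $i$, define vectors $v_i,w_i\in\mathbb R^n$ that are constant on cells. On a block $j$ they vanish, except that
\[
v_i(j)=\frac1{2Q_{ij}}\ \text{ if }q(j)=i,\qquad w_i(j)=\frac{\sigma_j}{2P_{ij}}\ \text{ if }p(j)=i .
\]
On the anchors they equal $(1,\cdot,0)$ and $(\zeta_i,0,\cdot)$ respectively, with the free entries chosen so that $v_i^T\lambda=w_i^T\lambda=0$. Set
\begin{gather*}
A_0=\sum_{i,j}P_{ij}g_ig_j^T+\sum_i(g_iv_i^T+v_ig_i^T),\qquad
B_0=\sum_{i,j}Q_{ij}g_ig_j^T+\sum_i(g_iw_i^T+w_ig_i^T),\\
A=\gamma\lambda\lambda^T+hA_0,\qquad B=\gamma\lambda\lambda^T+hB_0,\qquad \eta=h^2 .
\end{gather*}
Here $\gamma,h>0$ are rational, $\gamma^2\le1/(256n^5)$, and $h$ is small. Note that $A_0\lambda=B_0\lambda=0$.

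With $D_X=A$ and $D_Y=n\rho B$, the matrices $X^l=n\pi^l$ evolve by entrywise multiplication with $\exp(AX^lB)$, followed by normalization to unit row or column sums. Let $\off_l$ be the mass of $X^l$ on pairs of vertices in different cells. On block $i$, write
\[
\log X^l_{(i,s),(i,t)}=\text{const}+\alpha_is+\alpha_i't+\theta_i^lst .
\]
Let $\xi_i^l=\alpha_i'$ for odd $l$, and $\xi^l_i=\alpha_i$ for even $l$. Finally, define
\[
z^l=\frac{\tanh(\theta^l+\xi^l)+\tanh(\theta^l-\xi^l)}2,\qquad
\delta^l=\frac{\tanh(\theta^l+\xi^l)-\tanh(\theta^l-\xi^l)}2,
\]
and $\psi(\theta,\xi)=\artanh(\tanh\theta\tanh\xi)$. The vector $\delta^l$ records the marginal errors of the blocks. Entrywise, we have
\begin{equation}\label{eq:elem}
|z|+|\delta|\le1,\qquad |z|\le|\theta|,\qquad |z-\tanh\theta|\le|\delta|,\qquad |\psi(\theta,\xi)|\le|\xi|\tanh|\theta| .
\end{equation}

\begin{proposition}[Block Recursion]\label{prop:block}
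Fix $\gamma$ and a network, allowing the diagonal of $S$ to depend boundedly on $h$. There is $c>0$ such that, uniformly in $l$ and in small $h$, we have $\off_l=O(e^{-cl})$ and
\begin{align}
\theta^{l+1}&=\theta^l+\eta\big(\nabla F(z^l)+N_{l-1}^T\delta^l\big)+O(\eta e^{-cl}),\label{eq:theta}\\
\xi^{l+1}&=-\psi(\theta^l,\xi^l)+\eta N_lz^l+O(e^{-cl}).\label{eq:xi}
\end{align}
Moreover, $\sup_l\|\delta^l\|\to0$ as $h\to0$.
\end{proposition}

\begin{proof}
\textbf{Step 1: One update.}
Delete the entries of $X^l$ between different cells, and renormalize the rows ($l$ odd) or columns ($l$ even). The result $\tilde X$ satisfies $\|X^l-\tilde X\|_1=2\off_l$. Its block $i$ has entries
\begin{equation}\label{eq:ideal}
\tfrac12(1+r_is+c_it+z_i^lst),
\end{equation}
where $(r_i,c_i)=(0,\delta_i^l)$ for odd $l$ and $(r_i,c_i)=(\delta^l_i,0)$ for even $l$.

We have $(A_0)_{(i,s),(j,t)}=stP_{ij}+sv_i(j)+tv_j(i)$, and similarly for $B_0$. Sources are not gates and $p(j)\ne q(j)$. Hence any product of one of $v_i(j),v_j(i)$ with one of $w_i(j),w_j(i)$ vanishes. Multiplying out gives
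\begin{equation}\label{eq:grad}
(A_0\tilde XB_0)_{(i,s),(i,t)}=st\Big(\partial_iF(z^l)+\sum_{p(j)=i}\sigma_jr_j+\sum_{q(j)=i}c_j\Big)+s\sigma_iz^l_{p(i)}+tz^l_{q(i)},
\end{equation}
where the last two terms occur only for gates.

Normalization does not change $\theta$, and the terms of $AX^lB$ containing $\lambda\lambda^T$ have no $st$ component. This proves \eqref{eq:theta} with error $O(\eta\,\off_l)$.

Now let $l$ be odd. The next normalization acts on columns, so $\xi_i^{l+1}$ equals $\alpha_i$ plus the coefficient of $s$ in $AX^lB$. Since $A_0\tilde X\lambda=A_0\lambda=0$, that coefficient is $\eta(N_lz^l)_i+O(\off_l)$. The two row sums of $X^l$ within block $i$ are $1-O(\off_l)$, and their ratio is $\exp(2\alpha_i+2\psi(\theta_i^l,\xi_i^l))$. This proves \eqref{eq:xi} with error $O(\off_l)$, provided these sums are bounded away from zero. Even $l$ is symmetric.

Normalizing the block \eqref{eq:ideal} in the other direction replaces its error $\delta$ by $-\delta z/(1-\delta^2)$. By \eqref{eq:elem} and the Lipschitz dependence of $\delta$ on $(\theta,\xi)$, under the same proviso,
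\begin{equation}\label{eq:delta}
\|\delta^{l+1}\|\le\frac{\|\delta^l\|}{1+\|\delta^l\|}+O(h+\off_l).
\end{equation}

\textbf{Step 2: The case $h=0$.}
Here $\theta^l=\xi^l=0$ by symmetry. We claim that $\off_l\to0$. The exponent is $\Lambda_l\lambda\lambda^T$, where $\Lambda_l=\gamma^2\lambda^TX^l\lambda\in[\Lambda,4\Lambda]$ and $\Lambda=\gamma^2n^3$. Put $\KL(X,Y)=\sum X_{vw}\log(X_{vw}/Y_{vw})$ and
\[
K_l=\KL(X^l,X^{l-1}),\qquad C_l=\sum X^l_{vw}(\lambda_v-\lambda_w)^2\ge\off_l,\qquad E_l=\sum X^l_{vw}(\lambda_w^2-\lambda_v^2).
\]
The matrices $I$ and $X^{l+1}$ share the marginal that has just been normalized. Therefore
\[
\KL(I,X^{l+1})+K_{l+1}=\KL(I,X^l)+\Lambda_l\langle\lambda\lambda^T,X^{l+1}-I\rangle .
\]
For even $l$, the last terms of two consecutive identities add up to
\[
-\tfrac12(\Lambda_lC_{l+1}+\Lambda_{l+1}C_{l+2})+\tfrac12(\Lambda_l-\Lambda_{l+1})E_{l+1}+\tfrac12\Lambda_{l+1}(E_{l+1}-E_{l+2}).
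\]
Write $C=C_{l+1}+C_{l+2}$ and $K=K_{l+1}+K_{l+2}$. The Pinsker and Cauchy-Schwarz inequalities, together with $\KL(X,Y)\ge\sum(\sqrt{X_{vw}}-\sqrt{Y_{vw}})^2$, give
\[
|\Lambda_l-\Lambda_{l+1}|\le4\gamma^2n^2\sqrt{2nK_{l+1}},\quad |E_{l+1}|\le4n\sqrt{nC},\quad |E_{l+1}-E_{l+2}|\le4n\sqrt{2CK_{l+2}} .
\]
The terms involving $E$ thus total at most $16n\Lambda\sqrt{CK}\le K+64n^2\Lambda^2C\le K+\Lambda C/4$. Hence $\KL(I,X^{l+2})\le\KL(I,X^l)-\Lambda C/4$, and $\sum_l\off_l<\infty$.

\textbf{Step 3: Small $h$.}
Let $\Lambda_\infty=\gamma^2\lambda^T\lambda$. When $\off_l$ and $\delta^l$ are small, a row step multiplies the entry $(v,w)$ by
\[
\exp\big(\Lambda_\infty\lambda_v(\lambda_w-\lambda_v)+O(h+\off_l+\|\delta^l\|)\big).
\]
A column step does the same with $v$ and $w$ exchanged. So there is a small $\delta_*>0$ such that, while $h,\off_l,\|\delta^l\|\le\delta_*$, two steps multiply $\off_l$ by at most $e^{-\Lambda_\infty/2}$, and one step by at most a constant. By \eqref{eq:delta}, the bound $\|\delta^l\|\le\delta_*$ persists while $h+\off_l$ is below a small multiple of $\delta_*^2$.

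By Step 2 and continuity in $h$, these conditions hold with any desired margin at some fixed index, for all small $h$. They then hold forever by induction. This gives $\off_l=O(e^{-cl})$ and the proviso of Step 1, which holds at the finitely many earlier indices by positivity. Finally, $\delta_*$ can be taken arbitrarily small, and $\delta^l\to0$ as $h\to0$ for each fixed $l$. Hence $\sup_l\|\delta^l\|\to0$.
\end{proof}

\subsection{A Quadratic Vector Field That Runs the Machine}

We need a simulation that stays bounded and tolerates exponentially decaying errors. We store each counter as the winding number of a point on a circle.

\begin{lemma}\label{lem:machine}
From a two-counter machine one can compute a polynomial map $H:\mathbb R^D\to\mathbb R^D$ of degree at most two, a point $y^\circ$, and constants $\beta,R,\delta_0>0$, all rational, with the following property. There is $T\in[1,\infty]$, finite exactly when the machine halts, such that every piecewise $C^1$ path on an interval $[0,t_*]$ with
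\begin{equation}\label{eq:tol}
\|y(0)-y^\circ\|+\int_0^{t_*}e^{\beta t}\|\dot y-H(y)\|\,dt\le\delta_0
\end{equation}
satisfies, on that interval,
\[
\|y(t)\|\le R,\qquad \int_0^ty_1\le-t\ \text{ if }t\le T,\qquad y_1(t)\ge1\ \text{ if }t\ge T .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Arbitrary degree.}
Label the halting state by $2$, and the other states by distinct integers in $[2-R,-10]$, for a suitable integer $R$. The variables are the state $y_1$, a buffer $b=(b_0,b_1,b_2)$, three complex numbers $Z_0,Z_1,Z_2$, and two reals $W_1,W_2$. Initially $y_1$ is the starting label, $b=0$, and $Z_j=W_j=1$. The system is
\[
\dot Z_0=\mathrm iZ_0,\qquad \dot Z_j=\mathrm iU_jZ_j,\quad \dot W_j=-U_jW_j\quad(j=1,2),\qquad \dot y_1=U_3,\qquad \dot b=U_4 .
\]

Choose a rational piecewise linear map $\Delta(y_1,W_1,W_2)$, bounded by $R-2$, that returns the next label and the two counter increments. It must do so whenever $y_1$ is within $1/4$ of a label and each $W_j$ is either at least $1/2$ (an empty counter) or at most $1/4$ (a nonempty one). With $\chi_\pm=\max(\pm\operatorname{Im}Z_0,0)$ and a large constant $K$, the ideal controls are
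\[
U_j=\pi b_j\chi_--K\chi_+\operatorname{Im}Z_j,\qquad U_3=K\chi_-(b_0-y_1),\qquad U_4=K\chi_+(\Delta-b).
\]
(In this proof, $\pi$ is the circle constant.) The actual controls are rational polynomials within $\delta_1$ of the ideal ones on the box $\|y\|\le R$. They can be computed by Bernstein approximation. Let $\beta$ bound $|U_1|$ and $|U_2|$ on this box.

Consider a path satisfying \eqref{eq:tol}, up to its first exit from the box. Put $\varphi_j(t)=\int_0^tU_j$, so that $|\varphi_j|\le\beta t$. Variation of constants gives
\[
Z_0=e^{\mathrm it}+O(\delta_0),\qquad Z_j=e^{\mathrm i\varphi_j}+O(\delta_0),\qquad W_j=e^{-\varphi_j}(1+O(\delta_0)).
\]
Thus $(\varphi_1,\varphi_2,y_1,b)$ obeys the ideal equations with $\chi_\pm=\max(\pm\sin t,0)$ and $\operatorname{Im}Z_j=\sin\varphi_j$, up to an error whose integral over each period is $O_K(\delta_0+\delta_1)$.

We claim that at time $2\pi k$, the variable $y_1$ is within $1/10$ of the label after $k$ steps, and $\varphi_j$ is within $1/10$ of $2\pi$ times the $j$-th counter. Assume this for $k$, and first ignore the error.

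In the first half of the period, $y_1$ is constant and $\varphi_j$ approaches its multiple of $2\pi$. So $W_j$ gives the correct zero test, and $\Delta$ is constant and correct. For large $K$, both $b$ and $\varphi_j$ finish this half within $10^{-3}$ of their targets. In the second half, $b$ is constant, $\varphi_j$ moves monotonically by $2\pi b_j$, and $y_1$ moves monotonically toward $b_0$. This yields the claim for $k+1$ with $1/20$ in place of $1/10$. Gronwall's inequality on one period absorbs the error when $\delta_0,\delta_1$ are small, uniformly in $k$.

Throughout, $|y_1|,\|b\|\le R-1$ and $\varphi_j\ge-1/5$, so the path never leaves the box. Let $T$ be $2\pi$ times the halting time. Then $y_1\le-9$ up to time $T-\pi$, $y_1\le3$ on $[T-\pi,T]$, and $y_1\ge1$ from time $T$ on. Since $T\ge2\pi$, the conclusions follow.

\textbf{Step 2: Degree two.}
Let $\tilde H$ be the field of Step 1, of degree $\nu$. Introduce a variable $Y_m$ for each monomial $m$ of degree $1,\dots,\nu$, and identify those of degree one with $y$. Each polynomial $\nabla m\cdot\tilde H$ has degree less than $2\nu$, so it can be written as a polynomial $H_m$ of degree at most two in these variables. If $\deg m\ge2$, fix a factorization $m=y_jm'$ and add $-K'(Y_m-y_jY_{m'})$ to $H_m$.

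Let $E_m=Y_m-m(y)$ and $f=\|\dot Y-H(Y)\|$. While $\|y\|\le R$ and $\|E\|\le1$,
\[
\dot E_m=-K'(E_m-y_jE_{m'})+O(\|E\|+f),\qquad \dot y=\tilde H(y)+O(\|E\|+f),
\]
with constants independent of $K'$. The norm $\mathcal E=\max_m(2R)^{-\deg m}|E_m|$ therefore satisfies $\dot{\mathcal E}\le-(K'/2-O(1))\mathcal E+O(f)$ almost everywhere. Choose $K'$ so that the decay rate exceeds $\beta+1$. Then \eqref{eq:tol} for $Y$ gives $\sup\mathcal E+\int e^{\beta t}\mathcal E=O(\delta_0)$. After $\delta_0$ is decreased, Step 1 applies to $y$. Enlarging $R$ to cover all monomials completes the proof.
\end{proof}

Next, we homogenize $H$ and add a radial contraction. Let $d=D+1$. At $v=(v_0,\dots,v_D)=r(1,y)$, define the homogeneous quadratic field
\begin{equation}\label{eq:V}
V=r^2\big[(0,H(y))-(\beta+1)(1,y)\big].
\end{equation}
We express $V$ in the linear coordinates $x_a=v_a$ for $a\ne1$ and $x_1=v_1-\sum_{a\ne1}v_a$. Thus
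\[
x_0=r,\qquad \textstyle\sum_ax_a=ry_1 .
\]
Let $x^\circ$ be the point with $r=1$ and $y=y^\circ$.

\subsection{The Hard Network}

The identity
\[
2x_ax_b\nabla x_c=x_a\nabla(x_bx_c)+x_b\nabla(x_ax_c)-x_c\nabla(x_ax_b),
\]
familiar from the formula for Christoffel symbols, holds for all indices $a,b,c$. It yields a positive integer $k_0$ and even integers $k_{abc}$ such that
\begin{equation}\label{eq:koszul}
k_0V(x)=-\sum_{a,b,c}k_{abc}\,x_a\nabla(x_bx_c).
\end{equation}

Fix a positive integer $J$ with $2J\ge\max|k_{abc}|$. The \emph{work blocks} form $d$ classes. Class $a$ contains two sources $a',a''$ and, for each ordered pair $(b,c)$, $2J$ gates whose signs add up to $k_{abc}$. Half of these gates have $(p,q)=(b',c'')$, and the others have $(p,q)=(b'',c')$. With $\kappa=Jd^2$, each class has $M=2+2\kappa$ blocks, and
\begin{equation}\label{eq:NN}
N_l^TN_l=\kappa\Pi\quad\text{for all }l,
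\end{equation}
where $\Pi$ is the coordinate projection onto the sources. For a vector on the work blocks, let $\avg(\cdot)\in\mathbb R^d$ list its class averages. Conversely, let $Ex$ equal $x_a$ on class $a$. Then \eqref{eq:koszul} reads
\begin{equation}\label{eq:field}
-\sum_{l=0,1}\avg\big(N_{l-1}^T(Ex\odot N_lEx)\big)=\frac{k_0}MV(x).
\end{equation}

We add three blocks that are neither gates nor sources: a \emph{latch} $*$ and two \emph{starters} $\flat,\sharp$. Let $\hat\theta$ equal $\eps Ex^\circ$ on the work blocks and zero on the starters, and let $\hat\theta_*$ be a rational number with $e^{2\hat\theta_*}\le\eps^4$. Let $\hat c$ be a rational approximation of $c^\circ=2\log2+\sum_i\log\cosh\hat\theta_i$. Writing $z_{\rm w}$ for the work part of $z$, we set, up to an additive constant,
\begin{equation}\label{eq:F}
F(z)=(1+z_*)\one^Tz_{\rm w}-\tfrac12\|z_{\rm w}-E\avg z_{\rm w}\|_2^2-\tfrac{\eta\kappa}2\|\Pi z\|_2^2+L(2+z_\flat+z_\sharp)(\hat\theta^Tz-\hat c).
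\end{equation}
The first term reacts to halting. The second keeps the blocks of a class together. The third cancels the linear effect of the marginal errors. The last loads the initial condition and then dies out.

The rational parameters are chosen in the order
\[
1\gg\eps_1\gg\eps\gg|\hat c-c^\circ|+1/L\gg h .
\]
Here $\eps_1$ is the radius of the local analysis below, and $\gamma$ is fixed beforehand. From now on, constants in $O(\cdot)$ and $\asymp$ depend only on the machine, and $o(1)$ refers to $h\to0$.

\begin{lemma}[Loading]\label{lem:load}
The starter coordinates $\theta^l_\flat,\theta^l_\sharp$ tend to $-\infty$ at least linearly. After shifting the index $l$ by a suitable even integer, the following hold.
\begin{enumerate}
\item[(a)] On the work blocks, $\theta^l=O(\eps)$ for all $l\le0$.
\item[(b)] For $-3\le l\le0$, we have $|\theta_i^l-\hat\theta_i|\le\eps^3$ on the work blocks and the latch, and $|\xi^l_i|\le2\eta\eps\|x^\circ\|$ on the work blocks.
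\item[(c)] For $l\ge-3$, we have $|\xi^l_i|\le1/10$ on the latch and the starters. On the work blocks and the latch, the error terms of \eqref{eq:theta}--\eqref{eq:xi} and the contribution of the last term of \eqref{eq:F} to \eqref{eq:theta} are $O(\eps^3\eta e^{-\eta l})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the unshifted index. Since $\log\cosh\theta\ge|\theta|-\log2$, we have $c^\circ-\|\hat\theta\|_1\ge\log2-O(\eps)$. Hence $\partial_\flat F,\partial_\sharp F\le-L/2$ on the whole cube, and $\theta^l_\flat,\theta^l_\sharp\le1-L\eta l/2$.

The shift is an even integer $l_0$ within $2$ of $1/(\eta\sqrt L)$. Up to time $l_0$, the vector $\theta^l$ is bounded independently of $h$. By \eqref{eq:elem} and \eqref{eq:xi}, $\xi^l$ is then bounded too, and it decays geometrically on blocks that are not gates. After $l_0$, it can grow on those blocks only by the summable errors in \eqref{eq:xi}. So $|\xi_i^l|\le1/10$ on them for $l\ge\eta^{-1/2}$. For such $l$, the last term of \eqref{eq:F} moves the work blocks and the latch by
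\begin{equation}\label{eq:rest}
O\big(\eta L\|\hat\theta\|e^{-L\eta l}\big)
\end{equation}
per step. This proves (c) for large $L$ and small $h$.

By Proposition~\ref{prop:block}, $z^l=\tanh\theta^l+o(1)$ and $\delta^l=o(1)$. In the time $t=L\eta l$, the recursion \eqref{eq:theta} therefore approximates, on any fixed interval, the solution of
\[
\dot\theta_\flat=\dot\theta_\sharp=\hat\theta^Tz-c^\circ,\qquad \dot\theta_i=(2+z_\flat+z_\sharp)\hat\theta_i\quad(i\ne\flat,\sharp),\qquad z=\tanh\theta,\quad\theta(0)=0 .
\]
The approximation becomes arbitrarily accurate as $\hat c\to c^\circ$, $L\to\infty$ and then $h\to0$. The solution has $\theta_i=\varsigma\hat\theta_i$ for $i\ne\flat,\sharp$, where $\varsigma(0)=0$ and $\dot\varsigma=2+z_\flat+z_\sharp$. Differentiation shows that
\[
\log(1-z_\flat)+\log(1-z_\sharp)=c^\circ\varsigma-\sum_i\log\cosh(\varsigma\hat\theta_i).
\]
The left side tends to $2\log2$. The right side is strictly increasing in $\varsigma$ and equals $2\log2$ at $\varsigma=1$. Hence $\varsigma$ increases to $1$.

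Choose $t_1$, independent of $L$ and $h$, so that both $(1-\varsigma(t_1))\|\hat\theta\|$ and the sum of \eqref{eq:rest} over $L\eta l\ge t_1$ are below $\eps^3/4$. The remaining terms of \eqref{eq:theta} contribute $O(L^{-1/2})$ up to time $l_0$. This gives (a), and it gives the first part of (b) on the last $\lfloor\eta^{-1/2}\rfloor$ steps up to $l_0$. During these steps, the work blocks satisfy $\|\xi^{l+1}\|\le\|\xi^l\|/4+\eta(\eps\|x^\circ\|+O(\eps^3))$. The rest of (b) follows.
\end{proof}

\subsection{Local Analysis of BAPG}

We now use the shifted index, and $\theta,\xi,z,\delta$ without subscripts denote their work parts. Define
\[
x^l=\avg(\theta^l+\eta^2\kappa\Pi\theta^{l-1}),\qquad m_l=\|x^l\|,\qquad u_l=e^{2\theta_*^l},
\]
together with the constants $\mu=1+2\kappa\eta^2/M$ and $\omega=\eta^2k_0/(M\mu^2)$. Call an even $l\ge0$ \emph{admissible} if $m_j\le\eps_1$ and $u_j\le5Md\,m_j^2$ for all even $j\in[0,l]$.

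\begin{proposition}[Effective Dynamics]\label{prop:local}
If $l$ is admissible, then for some $p_l\in[\eta u_l,6\eta u_l]$,
\begin{align}
x^{l+2}&=x^l+\omega V(x^l)+p_l\one+O(\eta^2m_l^3+\eps^3\eta e^{-\eta l}),\label{eq:x}\\
\log(u_{l+2}/u_l)&=(4\eta M/\mu)\big(\one^Tx^l+O(m_l^2)\big).\label{eq:u}
\end{align}
Moreover, for $0\le j\le l+2$, we have $\theta^j=Ex^j/\mu+O(m_j^2)$, $\|\xi^j\|\le3\eta m_j$, and $m_j\ge\frac\eps2e^{-\eta j/10}$.
\end{proposition}

\begin{proof}
For a constant $C_1\ge1$ fixed below, we prove by induction that
\begin{equation}\label{eq:inv}
\|\theta^j-E\avg\theta^j\|\le C_1m_j^2,\qquad\|\theta^j-\theta^{j-1}\|\le m_j^2,\qquad\|\xi^j\|\le3\eta m_j,
\end{equation}
and that $|\log(m_j/m_{j-1})|\le\eta/10$ for $j\ge1$. For $j=-2,-1,0$, Lemma~\ref{lem:load} gives \eqref{eq:inv} and $m_j=\eps\|x^\circ\|(1+O(\eps^2))$, where $\|x^\circ\|\ge1$.

Assume the claims up to some $0\le j\le l+1$, and write $m=m_j$. One step changes $u$ by a factor $1+O(\eta)$. So $m\le2\eps_1$ and $u_j=O(m^2)$, even if $j$ is odd. Also $m\ge\frac\eps2e^{-\eta j/10}$, so the errors in Lemma~\ref{lem:load}(c) are $O(\eta m^3)$. By \eqref{eq:inv},
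\begin{equation}\label{eq:near}
\|\theta^i-Ex^j/\mu\|\le(C_1+4)m^2\qquad(i=j-2,j-1,j).
\end{equation}
For small $\eps_1$ this gives $\|\theta^i\|\le2m$.

By Taylor's formula, $z$, $\delta$ and $\psi$ equal $\theta$, $\xi$ and $\theta\odot\xi$ respectively, up to entrywise factors $1+O(m^2)$. Hence \eqref{eq:xi} gives
\[
\xi^{i+1}=\eta N_i\theta^i-\theta^i\odot\xi^i+O(\eta m^3)\qquad(i=j-2,j-1,j).
\]
In particular, $\|\xi^{j+1}\|\le\frac52\eta m$. Substituting the case $i=j-2$ into the case $i=j-1$ and using \eqref{eq:NN}, we obtain
\[
N_{j-1}^T\delta^j=\eta\kappa\Pi\theta^{j-1}-\eta N_{j-1}^T(\theta^{j-1}\odot N_j\theta^{j-2})+O(\eta m^3).
\]
Therefore \eqref{eq:theta} becomes
\begin{equation}\label{eq:key}
\begin{aligned}
\theta^{j+1}-\theta^j+\eta^2\kappa\Pi(\theta^j-\theta^{j-1})={}&\eta(1+z_*^j)\one-\eta(z^j-E\avg z^j)\\
&-\eta^2N_{j-1}^T(\theta^{j-1}\odot N_j\theta^{j-2})+O(\eta^2m^3+\eps^3\eta e^{-\eta j}).
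\end{aligned}
\end{equation}

Since $|\xi_*^j|\le1/10$ and $u_j$ is small, $1+z_*^j\in[\frac32u_j,\frac52u_j]$. It follows that
\[
\|\theta^{j+1}-\theta^j+\eta(\theta^j-E\avg\theta^j)\|\le C_0\eta m^2,
\]
where $C_0\ge1$ does not depend on $C_1$. Take $C_1=4C_0$. Then
\[
\|\theta^{j+1}-E\avg\theta^{j+1}\|\le(1-\eta/2)C_1m^2,\qquad\|\theta^{j+1}-\theta^j\|=O(\eta m^2).
\]
Averaging \eqref{eq:key} over classes turns its left side into $x^{j+1}-x^j$ and removes the second term on the right exactly. So $x^{j+1}-x^j=O(\eta m^2)$, which gives $|\log(m_{j+1}/m_j)|\le\eta/10$ for small $\eps_1$. This closes the induction.

Now add the averaged identities \eqref{eq:key} for $j=l,l+1$. By \eqref{eq:near} and $x^{l+1}-x^l=O(\eta m_l^2)$, we may replace each $\theta$ in the quadratic terms by $Ex^l/\mu$ at a cost of $O(\eta^2m_l^3)$. Then \eqref{eq:field} gives \eqref{eq:x}. The latch coordinate of \eqref{eq:theta} gives \eqref{eq:u}.
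\end{proof}

The quadratic term in \eqref{eq:x} is exactly a multiple of $V$. This matters, since a fixed error in its coefficients, however small, could eventually corrupt the counters.

\subsection{Convergence Analysis of BAPG}

Let $X_\halt$ and $X_\lp$ be the doubly stochastic matrices that equal $1$ at each anchor's diagonal entry and have blocks $\frac12(1+z_ist)$. Their parameters $(z_{\rm w},z_*,z_\flat,z_\sharp)$ are $(\one,1,-1,-1)$ and $(0,-1,-1,-1)$ respectively.

\begin{proposition}\label{prop:conv}
If the machine halts, then $X^l\to X_\halt$ R-linearly. Otherwise, $X^l\to X_\lp$, and $\theta^l=O(\eps)$ on the work blocks at all times.
\end{proposition}

\begin{proof}
In Steps 1--3, we write $x_k,m_k,u_k,p_k$ for the values at $l=2k$. Let $(r_k,y_k)$ be the coordinates of $x_k$ used in \eqref{eq:V}. Put $\tau_k=\omega r_k$ and $t_k=\sum_{j<k}\tau_j$. By Lemma~\ref{lem:load}, $r_0=\eps(1+O(\eps^2))$, $y_0=y^\circ+O(\eps^2)$ and $u_0\le2\eps^4$. Consider the conditions
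\begin{equation}\label{eq:boot}
\|y_k\|\le R+1,\qquad \tfrac12\le r_ke^{(\beta+1)t_k}/\eps\le2,\qquad u_k\le\eps r_k^2 .
\end{equation}
While they hold, $r_k\le m_k=O(r_k)$ and $2k$ is admissible. Proposition~\ref{prop:local} and \eqref{eq:V} then give
\begin{align}
y_{k+1}&=y_k+\tau_kH(y_k)+O(a_k)+O(a_k'),\label{eq:y}\\
\log(r_{k+1}/r_k)&=-(\beta+1)\tau_k+O(a_k)+O(a_k'),\label{eq:r}\\
\log(u_{k+1}/u_k)&=\Gamma\tau_k\big(y_{k,1}+O(\eps)\big).\label{eq:uu}
\end{align}
Here $\Gamma=4\eta M/(\mu\omega)\asymp1/\eta$, so that $\Gamma\tau_k=O(\eta)$, and
\[
a_k=\tau_kr_k+\eps^3\eta e^{-2\eta k}/r_k,\qquad a_k'=\Gamma\tau_ku_k/r_k^2\asymp p_k/r_k .
\]
By \eqref{eq:boot} and $t_j\le2\eps\omega j$,
\begin{equation}\label{eq:sum}
\sum_{j\le k}e^{\beta t_{j+1}}a_j=O\Big(\eps\sum_{j\le k}\tau_je^{-t_j}+\eps^2\eta\sum_{j\le k}e^{-\eta j}\Big)=O(\eps).
\end{equation}

\textbf{Step 1: The computation.}
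We show by induction that \eqref{eq:boot} and $u_k\le u_0e^{-\Gamma t_k/2}$ hold as long as $t_k\le T$. If they hold up to $k$, then
\[
\sum_{j\le k}e^{\beta t_{j+1}}a_j'=O\Big(\eps^2\sum_{j\le k}\Gamma\tau_je^{-\Gamma t_j/4}\Big)=O(\eps^2).
\]
Interpolate $y_0,\dots,y_{k+1}$ linearly at the times $t_j$. On the $j$-th interval, the integral of $\|\dot y-H(y)\|$ is $O(a_j+a_j')$, because $\tau_j^2\le a_j$. So \eqref{eq:tol} holds for small $\eps$, and Lemma~\ref{lem:machine} gives $\|y_{k+1}\|\le R$. Summing \eqref{eq:r} gives $r_{k+1}e^{(\beta+1)t_{k+1}}/\eps=1+O(\eps)$.

If $t_{k+1}\le T$, the lemma and $y_{j+1}-y_j=O(\eps)$ also give $\sum_{j\le k}\tau_jy_{j,1}\le-(1-O(\eps))t_{k+1}$. By \eqref{eq:uu}, $u_{k+1}\le u_0e^{-\Gamma t_{k+1}/2}=O(\eps^2r_{k+1}^2)$. This closes the induction.

If \eqref{eq:boot} holds forever, then $t_k\to\infty$, since otherwise $r_k$ and $\tau_k$ would be bounded below. For $T=\infty$, we conclude that $m_k=O(\eps)$, $m_k\to0$ and $u_k\to0$. So $\theta^l,\xi^l\to0$ on the work blocks, while $z_*^l,z_\flat^l,z_\sharp^l\to-1$. With $\off_l\to0$ and \eqref{eq:ideal}, this proves the second assertion. From now on, $T<\infty$.

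\textbf{Step 2: The latch is released.}
Let $k_1$ be the first index with $t_{k_1}>T$. By Step 1 and $u_{k_1}\le2u_{k_1-1}$, the conditions \eqref{eq:boot} hold at $k_1$. Put $\tilde y_k=y_k$ for $k\le k_1$. Continue $\tilde y$ by the recursion \eqref{eq:y}, keeping the same $\tau_k$ and the same $O(a_k)$ error vectors, but omitting the $O(a_k')$ ones. While \eqref{eq:boot} holds, \eqref{eq:sum} shows inductively that Lemma~\ref{lem:machine} applies to $\tilde y$. Thus $\|\tilde y_k\|\le R$ and $\tilde y_{k,1}\ge1$ for $k\ge k_1$.

Suppose that \eqref{eq:boot} and $\|y_j-\tilde y_j\|\le1/4$ hold for $k_1\le j\le k$. Then \eqref{eq:uu} gives $u_j\le u_ke^{-\Gamma(t_k-t_j)/2}$, and \eqref{eq:boot} gives $r_j\ge r_k/4$. Let $L_H$ be a Lipschitz constant of $H$ on $\|y\|\le R+1$. As $\Gamma\ge4L_H$ for small $h$,
\[
\sum_{j=k_1}^ke^{L_H(t_{k+1}-t_j)}a_j'=O(u_k/r_k^2)=O(\eps).
\]
The discrete Gronwall inequality gives $y_{k+1}-\tilde y_{k+1}=O(\eps)$, and summing \eqref{eq:r} again preserves the condition on $r_{k+1}$.

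So the first condition to fail can only be $u_k\le\eps r_k^2$. It does fail, since otherwise $t_k\to\infty$ and $u_k\to\infty$ while $r_k\to0$. Write $\Sigma_k=\one^Tx_k=r_ky_{k,1}$. At the first failure $k_2$, we have
\[
\eps r_{k_2}^2<u_{k_2}\le2\eps r_{k_2}^2,\qquad \Sigma_{k_2}\asymp m_{k_2}\asymp r_{k_2}=O(\eps).
\]

\textbf{Step 3: Escape from the local region.}
We have $k_2\ge1/(2\eps\omega)$ and $m_k\ge\frac\eps2e^{-\eta k/5}$. So for admissible $2k\ge2k_2$, \eqref{eq:x} simplifies to
\[
x_{k+1}-x_k=p_k\one+O(\eta^2m_k^2).
\]
For some $c_0\in(0,1/4]$ depending only on the machine, the inequalities
\begin{equation}\label{eq:cone}
\Sigma_k\ge c_0m_k,\qquad c_0\eps\Sigma_k^2\le u_k\le(5M/d)\Sigma_k^2
\end{equation}
hold at $k_2$. We claim that they persist while $m_k\le\eps_1$.

Indeed, they imply admissibility and $\eta^2m_k^2=O(\eta/\eps)p_k$. Each coordinate of $x_k$ therefore increases by an amount in $[p_k/2,2p_k]$, which preserves the first inequality. For small $\eps_1$, this and \eqref{eq:u} also give
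\[
\Sigma_{k+1}^2-\Sigma_k^2\in[d,36d]\cdot\eta\Sigma_ku_k,\qquad u_{k+1}-u_k\in[3M,5M]\cdot\eta\Sigma_ku_k .
\]
The ratio of the second increment to the first lies in $[M/(12d),5M/d]$. This preserves the rest of \eqref{eq:cone}.

Since $u_k$ increases, $p_k$ is bounded below, and $m_k$ eventually exceeds $\eps_1$. At the first such index, the sum of the $p_k$ since $k_2$ is at least $\eps_1/2-O(\eps)$. So every coordinate of $x_k$ is at least $\eps_1/5$. By Proposition~\ref{prop:local} and \eqref{eq:cone}, every work block now has $\theta_i\ge\eps_1/10$, and $u\ge c_0\eps\eps_1^2/25$. Neither bound depends on $h$.

\textbf{Step 4: Linear convergence.}
From this time on, $e^{-\eta l}=o(1)$. By Proposition~\ref{prop:block}, Lemma~\ref{lem:load}(c) and \eqref{eq:elem}, uniformly in $l$,
\begin{align*}
\theta^{l+1}&=\theta^l-\eta\tanh\theta^l+\eta E\avg\tanh\theta^l+\eta(1+\tanh\theta^l_*)\one+o(\eta),\\
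\theta^{l+1}_*&=\theta^l_*+\eta\one^T\tanh\theta^l+o(\eta).
\end{align*}
The map $\theta\mapsto\theta-\eta\tanh\theta$ is increasing, so the first three terms together are entrywise at least $\min_i\theta_i^l$. By induction, both $\min_i\theta^l_i$ and $\theta_*^l$ grow by at least a fixed positive multiple of $\eta$ per step.

They therefore tend to infinity, and eventually each work coordinate $\theta_i^l$ grows by at least $3\eta/2$ per step. By \eqref{eq:elem} and \eqref{eq:xi}, $|\xi_i^l|$ grows by at most $\eta$ plus a summable error. Hence $\theta_i^l-|\xi_i^l|\to\infty$ at least linearly on the work blocks. Lemma~\ref{lem:load} gives the same for the latch, and for the starters with $-\theta_i^l$ in place of $\theta_i^l$. Together with \eqref{eq:ideal} and the exponential decay of $\off_l$, this proves R-linear convergence to $X_\halt$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

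\paragraph{Step 1: Weighted graphs}
Take $D_X=A$, $D_Y=n\rho B$, $\pi_\halt=X_\halt/n$ and $\pi_\lp=X_\lp/n$. For small $h$, the entries of $A$ and $B$ lie in $(0,5\gamma n^2]$. Choose $\gamma$ so small that $25\gamma^2n^5\le\vartheta$ and all entries of $D_X,D_Y$ are below $1$. This gives (a). Proposition~\ref{prop:conv} gives the convergence claims in (b) and (c).

If the machine does not halt, then $z^l$ and $\delta^l$ are small on the work blocks for all $l$. By \eqref{eq:ideal}, the $n-9$ corresponding diagonal entries of $X^l$ are at most $0.6$, whereas those of $X_\halt$ equal $1$. The two matrices have equal mass, and $n=2dM+9\ge49$. Hence $\|\pi^l-\pi_\halt\|_1\ge0.8(n-9)/n\ge1/2$.

\paragraph{Step 2: Optimality and criticality}
Let $X$ be doubly stochastic, with mass $\off$ between different cells. Then
\[
0\le\lambda^TX\lambda=\lambda^T\lambda-\tfrac12\sum X_{vw}(\lambda_v-\lambda_w)^2\le\lambda^T\lambda-\off/2 .
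\]
Delete that mass and refill the row and column deficits within each cell. This gives a doubly stochastic $Y$ supported within cells, with $\|X-Y\|_1=2\,\off$.

The quadratic form $\langle AXB,X\rangle$ is $\gamma^2(\lambda^TX\lambda)^2$ plus a form whose coefficients vanish as $h\to0$. For small $h$, it is thus strictly larger at $Y$ unless $\off=0$. On matrices supported within cells, it equals a constant plus $4\eta F(z)$.

The second and fourth terms of \eqref{eq:F} are nonpositive, and the fourth vanishes only for $z_\flat=z_\sharp=-1$. Moreover,
\[
(1+z_*)\one^Tz_{\rm w}\le2dM-\one^T(\one-z_{\rm w}),\qquad -\tfrac12z_i^2\le-\tfrac12+(1-z_i).
\]
As $\eta\kappa<1$, the unique maximizer of $F$ on the cube is $(\one,1,-1,-1)$. So $\pi_\halt$ is the unique global minimizer of \eqref{eq:gw}, and in particular it is critical.

At $X_\lp$, the derivative $\partial_iF$ vanishes on the work blocks and the latch, and it is negative on the starters. By \eqref{eq:grad}, within each cell the matrix $AX_\lp B$ attains its maximum at every point of the support of $X_\lp$. Let $\phi_v=\phi_v'$ be half of that maximum. Between different cells, the criticality inequality holds for small $h$ because $\lambda_v\lambda_w\le(\lambda_v^2+\lambda_w^2-1)/2$. Hence $\pi_\lp$ is critical.

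\paragraph{Step 3: Unweighted graphs}
Choose an even integer $q$ such that $qD_X$ and $qD_Y$ are integral. Their entries are at most $q-1$. Replace each vertex by a group of $q$ vertices. Between groups $v\ne w$, place a $(qD_X)_{vw}$-regular bipartite graph. Within group $v$, place a $(qD_X)_{vv}$-regular graph. Circulant graphs provide both, since $q$ is even. Do the same for $D_Y$.

With $U=I_n\otimes\one_q$, the resulting adjacency matrices satisfy $\hat D_XU=qUD_X$ and $\hat D_YU=qUD_Y$. For $\hat\pi=U\pi U^T/q^2$, it follows that
\[
\hat D_X\hat\pi\hat D_Y=U(D_X\pi D_Y)U^T .
\]
The map $\pi\mapsto\hat\pi$ therefore commutes with the BAPG update for the same $\rho$. It also preserves the product coupling, criticality and $\ell_1$ distances. Statements (a)--(c) thus transfer to these simple graphs on $N=nq$ vertices. \qed

\section{Closing Remark}

We have shown that the convergence theorems for entropic BAPG cannot be supplemented by any computable bound on the time needed to approach the limit. This is so even on unweighted graphs, with small gradient steps, and for runs known to converge R-linearly to a feasible critical point. The construction depends on the single loop: an exact projection onto the transport polytope would remove the marginal errors that perform the computation.

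The result has limits. The graphs are large and depend on $\rho$, because the third term of \eqref{eq:F} must cancel the linear effect of the marginal errors exactly. The iterates also spend the computation near the critical point $\pi_\lp$, so the theorem does not rule out fast rates for a stationarity residual. It would be interesting to know whether one pair of graphs can simulate a machine for all large $\rho$ at once, and whether a random choice of $\rho$ restores a computable bound with high probability.

\end{document}
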